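\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\PVH}{\hat{P}_{\leq d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ld}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{The failure probability of the oracle inequality for PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

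\begin{abstract}
We prove matching upper and lower bounds for the probability that the reconstruction error of rank-$d$ PCA, based on $n$ observations in a Hilbert space, exceeds its minimal value by a given factor. For polynomially decaying eigenvalues and $1\ll d\ll n$, this probability is $((c+o(1))/d)^{n/2}$ in the Gaussian case, with an explicit constant $c$ that no estimator can improve. It is $(1/2+o(1))^n$ if the Karhunen--Lo\`eve coefficients are random signs.
\end{abstract}

\section{Introduction and Notation}

When principal component analysis (PCA) is the first stage of a larger procedure, it usually enters the analysis through an oracle inequality: outside of an exceptional event, the subspace computed from the data reconstructs new observations almost as well as the best subspace of the same dimension. In this paper we ask how likely the exceptional event really is, and what happens on it.

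Let $X$ be a centered random variable in a separable Hilbert space $(\mathcal H,\langle\cdot,\cdot\rangle)$ with $\E\|X\|^2<\infty$, and let $X_1,\dots,X_n$ be independent copies of $X$. We write $\mathcal P_d$ for the set of orthogonal projections of rank $d$ and $R(P)=\E\|X-PX\|^2$ for the reconstruction error. PCA returns a minimizer $\PVH$ of $\sum_{i\leq n}\|X_i-PX_i\|^2$ over $\mathcal P_d$. Our object is the failure probability
\begin{equation}\label{EqF}
F(\eps)=\Pro\Big(R(\PVH)>(1+\eps)\min_{P\in\mathcal P_d}R(P)\Big),\qquad \eps>0 .
\end{equation}

Additive bounds for $R(\PVH)$ go back to Shawe-Taylor, Williams, Cristianini and Kandola \cite{SWCK} and to Blanchard, Bousquet and Zwald \cite{BBZ}. Rei\ss{} and Wahl \cite{RW} proved oracle inequalities in expectation. Our starting point is the work of Milbradt and Wahl \cite{MW}. For independent sub-Gaussian Karhunen--Lo\`eve coefficients and $d\leq cn$, they obtain oracle inequalities with probability $1-e^{-cn}$, and apply them to polynomial and nearly exponential eigenvalue decay. The projection-cost-preserving sketches of Cohen, Elder, Musco, Musco and Persu \cite{CEMMP} (see also \cite[Corollary 7]{MM}) give $F(\eps)\leq e^{-c\eps^2n}$ for Gaussian data, $\eps\leq1$ and $d\leq c\eps^2n$, without any eigenvalue condition. More recently, El Hanchi, Erdogdu and Maddison \cite{EEM} characterized the quantiles of the excess risk at a fixed confidence level as $n\to\infty$, and Dinh, Le and Ho \cite{DLH} derived expansions in probability for a separated leading block. None of these results goes below the level $e^{-cn}$, and none identifies the order of \eqref{EqF}.

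We show that $e^{-cn}$ is in general not the true order. The oracle inequality fails because one direction of large variance is almost invisible in the sample. This is a small-ball event, and its probability depends on local features of the law of the coefficients, which moment conditions do not capture. For example, if the coefficients have bounded densities, then the bound $R(\PVH)\leq Cd^{1-\alpha}$ of \cite{MW}, valid under $\ld_j\leq Kj^{-\alpha}$, holds with probability
\[
1-d^{-n/2},
\]
and this is optimal among all estimators up to a factor $C^n$. For Gaussian data we determine \eqref{EqF} up to such a factor without gap or decay conditions. For i.i.d.\ coefficients and slowly decaying eigenvalues we determine it up to a factor $e^{o(n)}$. As an application, we find how much of a sample an adversary has to delete in order to make PCA fail.

We close this section with some notation. The covariance operator is $\Sigma=\E X\otimes X=\sum_{j\geq1}\ld_j u_j\otimes u_j$, with $\ld_1\geq\ld_2\geq\dots>0$ and an orthonormal basis $(u_j)$ of $\mathcal H$. Likewise, $\hat\Sigma=n^{-1}\sum_{i\leq n}X_i\otimes X_i=\sum_{j\geq1}\hat\ld_j\hat u_j\otimes\hat u_j$, where ties are broken by any measurable rule. We put $P_{\leq k}=\sum_{j\leq k}u_j\otimes u_j$ and $P_{>k}=I-P_{\leq k}$, and define $\hat P_{\leq k}$ and $\hat P_{>k}$ in the same way. Finally, let
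\[
T_k=\sum_{j>k}\ld_j,\qquad \mu_k=\ld_{k+1}+\frac{T_k}{n},\qquad \mu=\mu_d,\qquad \Ex=R(\PVH)-T_d .
\]
Since $T_d=\min_{P\in\mathcal P_d}R(P)$, the variable $\Ex$ is the excess risk, and $F(\eps)=\Pro(\Ex>\eps T_d)$.

\section{Main results}

Our assumptions concern the Karhunen--Lo\`eve coefficients $\eta_j=\ld_j^{-1/2}\langle X,u_j\rangle$. The first one is taken from \cite{MW}.

\begin{assumption}\label{AssSG}
The $\eta_j$ are independent, and $(\E|\eta_j|^q)^{1/q}\leq L\sqrt q$ for all $j,q\geq1$.
\end{assumption}

\begin{assumption}\label{AssD}
Each $\eta_j$ has a Lebesgue density bounded by $M$.
\end{assumption}

Both hold with absolute constants if $X$ is Gaussian. The tail of the excess risk is described by the function
\[
\Psi(y)=\Big(\frac{\mu}{y}\Big)^{n/2}\prod_{j=2}^d\Big(1+\frac{\min(\ld_j,y)}{\mu}\Big)^{1/2},\qquad y>0 .
\]

\begin{theorem}\label{ThmMain}
Suppose that Assumptions \ref{AssSG} and \ref{AssD} hold, and let $\eps\in(0,1]$. There are $c_1,C_1>0$ depending only on $L$, $M$ and $\eps$ such that, for all $1\leq d\leq c_1n$,
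\begin{equation}\label{EqUp}
\Pro(\Ex>y)\leq C_1^{n}\,\Psi(y)\qquad\text{for all } y\geq\eps T_d .
\end{equation}
If $X$ is Gaussian, then also
\begin{equation}\label{EqLow}
\Pro(\Ex>y)\geq C_1^{-n}\,\Psi(y)\qquad\text{for all } \eps T_d\leq y\leq\eps\ld_1/24 .
\end{equation}
\end{theorem}

Let $r=T_d/\mu$, which is of order $\min(n,T_d/\ld_{d+1})$. For Gaussian $X$ with $T_d\leq\ld_1/24$, Theorem \ref{ThmMain} gives
\[
C^{-n}r^{-n/2}\leq F(\eps)\leq C^nr^{-(n-d)/2}.
\]
So the failure probability is superexponentially small precisely when the effective rank $T_d/\ld_{d+1}$ of the discarded part of $\Sigma$ tends to infinity.

We next identify the base of the factor $C_1^n$. Keep $\Sigma$ fixed, let $n\to\infty$, and let $d=d_n$ satisfy
\begin{equation}\label{EqReg}
\lim_{j\to\infty}\frac{\ld_{j+1}}{\ld_j}=1,\qquad d\to\infty,\qquad H_d:=\sum_{j\geq1}\log\Big(1+\frac{\min(\ld_j,T_d)}{\ld_d}\Big)=o(n).
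\end{equation}
For a finitely supported unit vector $w\in\ell^2$, write $S_w=\sum_jw_j\eta_j$, and denote its density, if there is one, by $f_w$. Taking suprema over all such $w$, we put
\[
p_*=\sup_w\Pro(S_w=0),\qquad f_*=\sup_w\|f_w\|_{L^\infty}.
\]

\begin{theorem}\label{ThmAs}
Suppose that Assumption \ref{AssSG} and \eqref{EqReg} hold, and that the $\eta_j$ are identically distributed. Fix $\eps>0$. Then
\begin{equation}\label{EqAtom}
F(\eps)=(p_*+o(1))^n .
\end{equation}
If $\eta_1$ has a bounded, symmetric and unimodal density, then
\begin{equation}\label{EqDens}
F(\eps)=\Big(\big(2\pi ef_*^2+o(1)\big)\frac{\ld_d}{\eps T_d}\Big)^{n/2}.
\end{equation}
\end{theorem}

Note that $\Pro(\eta_1=\eta_2)\leq p_*\leq\max_x\Pro(\eta_1=x)$. In this setting, therefore, $e^{-cn}$ is the true order of $F(\eps)$ if and only if the law of $\eta_1$ has an atom.

For Gaussian data we have $2\pi ef_*^2=e$. Our last theorem shows that no estimator, that is, no measurable function $\tilde P$ of the sample with values in $\mathcal P_d$, achieves a smaller constant. This is so even if the covariance is known up to a perturbation of rank one. We write $\Pro_h$ and $R_h$ for the probability and the reconstruction error when $X$ is Gaussian with covariance $\Sigma+h\otimes h$.

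\begin{theorem}\label{ThmMM}
Suppose that \eqref{EqReg} holds and fix $\eps>0$. Then
\[
\inf_{\tilde P}\sup_{h\in\mathcal H}\Pro_h\Big(R_h(\tilde P)>(1+\eps)\min_{P\in\mathcal P_d}R_h(P)\Big)=\Big((e+o(1))\frac{\ld_d}{\eps T_d}\Big)^{n/2}.
\]
The same asymptotics hold for $\tilde P=\PVH$ in place of the infimum.
\end{theorem}

\section{Examples and discussion}

We begin with the two eigenvalue classes treated in \cite{MW}.

\begin{corollary}\label{CorPD}
Suppose that Assumptions \ref{AssSG} and \ref{AssD} hold and that $\ld_j\leq Kj^{-\alpha}$ for all $j\geq1$, where $\alpha>1$. There is a constant $C_1$ depending only on $\alpha,K,L$ and $M$ such that, for all $d\leq n$ and $x\geq1$,
\[
\Pro\big(R(\PVH)>C_1xd^{1-\alpha}\big)\leq(xd)^{-n/2}.
\]
Conversely, let $\tilde P$ be any estimator, $d\leq n$ and $1\leq x\leq Kd^{\alpha-1}/4$. Then there is a Gaussian $X$ with $\ld_j\leq Kj^{-\alpha}$ for all $j$ such that
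\[
\Pro\big(R(\tilde P)>xd^{1-\alpha}\big)\geq(C_2xd)^{-n/2},
\]
where $C_2$ depends only on $\alpha$ and $K$.
\end{corollary}

In other words, $R(\PVH)\leq C_1d^{-\alpha}\max(d,e^{2t/n})$ with probability at least $1-e^{-t}$, for every $t>0$. The rate $d^{1-\alpha}$, obtained in \cite{MW} for $t\leq cn$, persists up to $t=\frac n2\log d$.

\begin{corollary}\label{CorNED}
Let $X$ be Gaussian with $K^{-1}\exp(-\alpha j^\beta)\leq\ld_j\leq K\exp(-\alpha j^\beta)$ for all $j\geq1$, where $\alpha>0$ and $\beta\in(0,1]$. Let $\eps\in(0,1]$. There are $c_1,C_1,C_2>0$ depending only on $\alpha,\beta,K$ and $\eps$ such that, for $C_1\leq d\leq c_1n$,
\[
C_2^{-n}\,d^{-(1-\beta)(n-d)/2}\leq F(\eps)\leq C_2^{n}\,d^{-(1-\beta)(n-d)/2}.
\]
\end{corollary}

Thus, within this class, the order $e^{-cn}$ can be correct only for $\beta=1$.

To illustrate Theorem \ref{ThmAs}, let $\ld_j\sim Kj^{-\alpha}$. Then $T_d/\ld_d\sim d/(\alpha-1)$ and $H_d=O(d)$, so \eqref{EqReg} holds whenever $d\to\infty$ and $d=o(n)$. We obtain
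\[
F(\eps)^{1/n}\sim
\begin{cases}
\sqrt{e(\alpha-1)/(\eps d)}&\text{for Gaussian coefficients,}\\
\sqrt{\pi e(\alpha-1)/(3\eps d)}&\text{for uniformly distributed coefficients,}\\
1/2&\text{for random signs.}
\end{cases}
\]
The second line uses $f_*=1/\sqrt6$, which is Ball's theorem \cite{Ball86} that the largest hyperplane section of a unit cube has volume $\sqrt2$.

Probabilities of this size allow a union bound over all subsamples. They therefore control PCA under arbitrary, data-dependent selection of the observations.

\begin{corollary}\label{CorSel}
Let $X$ be Gaussian, suppose that \eqref{EqReg} holds, and fix $\eps>0$. Given $N\geq n$ independent copies of $X$, call a subsample of size $n$ good if rank-$d$ PCA computed from it has reconstruction error at most $(1+\eps)T_d$. Put $N_*=n\sqrt{\eps T_d/\ld_d}$. If $N\leq N_*/5$, then with probability tending to one all subsamples of size $n$ are good. If $N\geq N_*$, then with probability tending to one some subsample of size $n$ is not good.
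\end{corollary}

For $\ld_j\sim Kj^{-\alpha}$, an adversary who inspects the data may thus delete all but a fraction of order $d^{-1/2}$ of them without harming PCA, provided that $n\gg d$ observations remain. This order is sharp.

Let us compare with related tail bounds. Superexponentially small failure probabilities are known for the randomized range finder, which in our language is the projection onto the span of all $n$ Gaussian observations. See Halko, Martinsson and Tropp \cite[Section 10]{HMT}, Gu \cite{Gu} and, for an exact distributional formula, Wang and Townsend \cite{WT}. That projection has rank $n$, and its truncation to rank $d$ in this literature uses the underlying matrix rather than the sample alone.

Our proofs reduce the problem to one resembling the lower tail of a smallest singular value. The net arguments follow the pattern of \cite{RV09}. Averaging over spherical caps to reach all probability levels was used, in PAC-Bayesian form, by Mourtada \cite{Mou}. The principle that several exceptional singular values are much less likely than one appears in Szarek \cite{Sza}. The value $1/2$ for random signs comes from two coinciding columns, as in Tikhomirov's theorem \cite{Tik} on singular Bernoulli matrices, although our regime $d=o(n)$ does not require his methods.

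We have not optimized the dependence of $c_1$ on $\eps$ in Theorem \ref{ThmMain}. We also leave open the exact tail at levels $y$ beyond the order of $\ld_1$, where several directions have to be lost.

\section{Proof of Theorem \ref{ThmMain}}

In this section, $c,C>0$ are constants which depend at most on $L,M,\eps$ and $\delta$, and whose values may differ between occurrences. We write $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms, and $\sigma_k(\cdot)$ for the $k$-th largest singular value (zero if $k$ exceeds the rank). We put $\sigma_{\min}(Z)=\min_{\|w\|=1}\|Zw\|$. The unit balls of $\R^n$ and $\mathcal H$ are $B$ and $B_{\mathcal H}$.

Let $z_j=(\ld_j^{-1/2}\langle X_i,u_j\rangle)_{i\leq n}\in\R^n$, and let $Z_I$ be the matrix with columns $z_j$, $j\in I$. Define $A:\mathcal H\to\R^n$ by $Au_j=\sqrt{\ld_j/n}\,z_j$, so that $\hat\Sigma=A^*A$, and put $A_{>k}=AP_{>k}$. With $w_k(v)=(\sqrt{\ld_j}\langle v,u_j\rangle)_{j\leq k}$ we have
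\begin{equation}\label{EqSplit}
Av=n^{-1/2}Z_{\leq k}w_k(v)+A_{>k}v,\qquad 0\leq\|\Sigma^{1/2}v\|^2-\|w_k(v)\|^2\leq\ld_{k+1}\|v\|^2 .
\end{equation}
Let $V=\ran\hat P_{>d}$ be the subspace discarded by PCA, and let $\rho_1\geq\rho_2\geq\dots$ be the eigenvalues of the compression of $\Sigma$ to $V$. Then $R(\PVH)=\sum_k\rho_k$, and the min-max principle gives
\begin{equation}\label{EqInter}
\ld_{d+k}\leq\rho_k\leq\ld_k,\qquad\text{hence}\qquad\Ex\geq\rho_1-\ld_{d+1}.
\end{equation}
The following more technical result shows that the last inequality can essentially be reversed, and it bounds the tail of $\rho_1$.

\begin{theorem}\label{ThmTech}
Suppose that Assumptions \ref{AssSG} and \ref{AssD} hold, and let $\eps,\delta\in(0,1]$.

(a) If $d\leq cn$ and $y\geq\max(\eps T_d,C\mu)$, then
\[
\Pro(\Ex>\rho_1+\delta y)\leq(\mu/y)^{2n/3}.
\]

(b) Let $1\leq s\leq d\leq n$. Let $a>0$ be a function of $(z_j)_{j>s}$ with $a^2\geq\max(\hat\ld_{d+1},\mu)$, and put $\bar a=(\E a^{2n})^{1/(2n)}$. If $y\geq\max(\ld_{s+1},\bar a^2)$, then
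\[
\Pro(\rho_1>y+\ld_{s+1})\leq C^s\big(2\pi e(1+\delta)^3f_*^2\big)^{n/2}\Big(\frac{\bar a^2}{y}\Big)^{(n-s+1)/2}\prod_{j>s}\Big(1+\frac{\ld_j}{\delta\mu}\Big)^{1/2}.
\]
\end{theorem}

We use the following fact from \cite[Theorem 1.1]{RV15}. If a random vector has independent coordinates with densities bounded by $M$, then its orthogonal projection onto any $k$-dimensional subspace has a density bounded by $(C_0M)^k$, with $C_0$ absolute. In particular, $f_*\leq C_0M$.

We first deduce \eqref{EqUp} from Theorem \ref{ThmTech} with $\delta=1/2$. Since $\Psi(y)\geq(\mu/y)^{n/2}$, we may assume that $y/\mu$ exceeds any given constant, and by (a) it suffices to bound $\Pro(\rho_1>y/2)$. Let $s\leq d$ be the number of $j$ with $\ld_j>y/4$. If $s=0$, this probability vanishes. Otherwise take $a^2=\max(\mu,\|A_{>d}\|_\infty^2)\geq\hat\ld_{d+1}$. By \eqref{EqMom} below, $\bar a^2\leq C\mu\leq y/4$. Applying (b) with $y/4$ in place of $y$ gives
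\[
\Pro(\rho_1>y/2)\leq C^n\Big(\frac\mu y\Big)^{n/2}\Big(\frac y\mu\Big)^{(s-1)/2}e^{T_d/\mu}\prod_{s<j\leq d}\Big(1+\frac{\ld_j}{\mu}\Big)^{1/2}.
\]
This is at most $C^n\Psi(y)$, because $T_d/\mu\leq n$ and $y\leq4\min(\ld_j,y)$ for $j\leq s$.

The proof of Theorem \ref{ThmTech} rests on three lemmas, which use only Assumption \ref{AssSG}. They show that giving up $O(m)$ directions improves the usual probability $e^{-cn}$ to $e^{-cmn}$.

\begin{lemma}\label{LemKF}
Let $\xi_1,\xi_2,\dots$ be random vectors in $\R^p$ all of whose coordinates are independent, centered, of unit variance, and satisfy the moment bound of Assumption \ref{AssSG}. Let $b_k\geq0$ be summable and $G=\sum_kb_k(\xi_k\xi_k^\top-I)$. For $m\geq1$ and $t\geq p$, with probability at least $1-e^{-mt}$,
\[
\sigma_m(G)\leq C\Big(\sqrt{t\textstyle\sum_kb_k^2}+t\max_kb_k\Big),
\]
where $C$ depends only on $L$.
\end{lemma}

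\begin{proof}
We may assume $m\leq p$. The sum $\sum_{i\leq m}\sigma_i(G)$ is the maximum of $\tr(U^\top GW)$ over $U,W$ in the operator norm unit ball of $\R^{p\times m}$. By bilinearity, it is at most twice the maximum over $U,W$ in a $1/4$-net of this ball, and there is such a net with at most $9^{pm}$ points.

For fixed $U,W$, the variable $\tr(U^\top GW)$ is a centered quadratic form with block diagonal matrix $Q=\bigoplus_kb_kWU^\top$. Here $\|Q\|_2^2\leq m\sum_kb_k^2$ and $\|Q\|_\infty\leq\max_kb_k$. By the Hanson--Wright inequality \cite{RV13}, applied to partial sums, the form is at most $C(\|Q\|_2\sqrt u+\|Q\|_\infty u)$ with probability at least $1-2e^{-u}$. Take $u=7mt$, note that $2\cdot9^{2pm}e^{-7mt}\leq e^{-mt}$, and divide by $m$.
\end{proof}

We apply Lemma \ref{LemKF} to the matrices
\begin{equation}\label{EqTwo}
n^{-1}Z_I^\top Z_I-\mathrm{Id}\qquad\text{and}\qquad A_{>k}A_{>k}^*-\frac{T_k}{n}\,\mathrm{Id}=\sum_{j>k}\frac{\ld_j}{n}(z_jz_j^\top-\mathrm{Id}).
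\end{equation}
With $m=1$, it shows that for $k\leq n$ and $t\geq1$,
\begin{equation}\label{EqNorm}
\Pro(\|Z_{\leq k}\|_\infty^2>Cnt)\leq e^{-nt},\qquad\Pro(\|A_{>k}\|_\infty^2>C\mu_kt)\leq e^{-nt}.
\end{equation}
Integrating these tails gives, with $C$ depending only on $L$,
\begin{equation}\label{EqMom}
(\E\|Z_{\leq k}\|_\infty^{4n})^{1/(4n)}\leq C\sqrt n,\qquad(\E\|A_{>k}\|_\infty^{4n})^{1/(4n)}\leq C\sqrt{\mu_k}.
\end{equation}

\begin{lemma}\label{LemIso}
Let $\delta\in(0,1/2]$, $d\leq cn$ and $m\geq1$. With probability at least $1-2e^{-cmn}$, there is a closed subspace $\mathcal G\subseteq\mathcal H$ of codimension at most $2m$ such that
\[
\big|\|Av\|-\|\Sigma^{1/2}v\|\big|\leq\delta\|\Sigma^{1/2}v\|+C\sqrt{T_d/n}\,\|v\|\qquad\text{for all }v\in\mathcal G .
\]
\end{lemma}

\begin{proof}
Let $D=\lfloor\kappa n\rfloor$ with a small $\kappa=\kappa(L,\delta)$, and assume $d\leq\kappa n/2$. Then $\ld_{D+1}\leq T_d/(D+1-d)$, so $\mu_D\leq CT_d/n$. Apply Lemma \ref{LemKF} to the two matrices in \eqref{EqTwo}, with $t=\kappa n$ and $t=n$ respectively. With probability at least $1-2e^{-\kappa mn}$,
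\[
\sigma_m(n^{-1}Z_{\leq D}^\top Z_{\leq D}-\mathrm{Id})\leq\delta,\qquad\sigma_m(A_{>D})^2\leq C\mu_D .
\]
Consequently, each of the inequalities
\[
\big|n^{-1/2}\|Z_{\leq D}w_D(v)\|-\|w_D(v)\|\big|\leq\delta\|w_D(v)\|,\qquad\|A_{>D}v\|^2\leq C\mu_D\|v\|^2
\]
holds on a closed subspace of codimension at most $m$. Intersect the two subspaces and use \eqref{EqSplit}.
\end{proof}

\begin{lemma}\label{LemBulk}
Let $\eps\in(0,1]$, $d\leq cn$ and $m\geq1$. With probability at least $1-2e^{-cmn}$,
\[
\sum_{k>4m}\rho_k\leq(1+\eps)T_d .
\]
\end{lemma}

\begin{proof}
We work on the event of Lemma \ref{LemIso} and write $\nu=C\sqrt{T_d/n}$. The min-max principle for $\hat\Sigma$, applied with the subspace $\mathcal G\cap\ran P_{>d+k-1}$, gives
\[
\hat\ld_{d+k+2m}^{1/2}\leq(1+\delta)\ld_{d+k}^{1/2}+\nu .
\]
The subspace $\mathcal G\cap\ran\hat P_{>d+k+2m-1}$ has codimension at most $k+4m-1$ in $V$. Hence
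\[
(1-\delta)\rho_{k+4m}^{1/2}\leq\hat\ld_{d+k+2m}^{1/2}+\nu .
\]
For $\delta$ small enough in terms of $\eps$, we get $\rho_{k+4m}\leq(1+\eps/3)\ld_{d+k}+CT_d/n$. We use this for $k\leq k_0:=\lceil3d/\eps\rceil$, and $\rho_{k+4m}\leq\ld_k$ for $k>k_0$. This yields
\[
\sum_{k>4m}\rho_k\leq\Big(1+\frac\eps3+\frac{Ck_0}{n}\Big)T_d+(T_{k_0}-T_{k_0+d}).
\]
The last bracket is the sum of the $d$ smallest of the $k_0$ numbers $\ld_{d+1},\dots,\ld_{d+k_0}$, so it is at most $(d/k_0)T_d\leq\eps T_d/3$. Finally, $Ck_0/n\leq\eps/3$ if $d\leq cn$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmTech}(a)]
We start with a deterministic observation. Suppose that $\rho_k>y'\geq2\mu$. Then $V$ contains a $k$-dimensional subspace on which $\|\Sigma^{1/2}v\|^2\geq y'\|v\|^2$. By \eqref{EqSplit} and $\hat\ld_{d+1}\leq\|A_{>d}\|_\infty^2$, its elements satisfy
\[
\|w_d(v)\|^2\geq y'\|v\|^2/2,\qquad\|Z_{\leq d}w_d(v)\|\leq2\sqrt n\,\|A_{>d}\|_\infty\|v\| .
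\]
So there is a matrix $W\in\R^{d\times k}$ with orthonormal columns such that
\begin{equation}\label{EqW}
\|Z_{\leq d}W\|_\infty^2\leq8n\|A_{>d}\|_\infty^2/y' .
\end{equation}

Now let $k=2$ and $\theta=\sqrt{\mu/y'}$. Fix a $\theta$-net, in operator norm, of the set of such matrices, with at most $(3/\theta)^{2d}$ points. Outside of the two events in \eqref{EqNorm} with $t=m$, the bound \eqref{EqW} implies $\|Z_{\leq d}W\|_2\leq C\sqrt{nm}\,\theta$ for some $W$ in the net. For fixed $W$, the matrix $Z_{\leq d}W$ has independent rows, and so its density on $\R^{2n}$ is bounded by $(C_0M)^{2n}$. A ball of radius $C\sqrt{nm}\,\theta$ in $\R^{2n}$ has volume at most $(Cm\theta^2)^n$. Therefore
\begin{equation}\label{EqRho2}
\Pro(\rho_2>y')\leq2e^{-mn}+(Cm)^n(\mu/y')^{n-d}.
\end{equation}

Put $r=y/\mu$, $m=\lceil\log^2r\rceil$ and $y'=\delta y/(8m)$, so that $y'\geq2\mu$ for $r\geq C$. On the event of Lemma \ref{LemBulk}, applied with $\eps\delta/2$ in place of $\eps$, we have $\Ex\leq\rho_1+4m\rho_2+\delta y/2$. Assuming $d\leq n/4$, we conclude from \eqref{EqRho2} that
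\[
\Pro(\Ex>\rho_1+\delta y)\leq4e^{-cmn}+(Cm^2)^nr^{-3n/4}.
\]
For $r\geq C$ the right-hand side is at most $r^{-2n/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmTech}(b)]
Define
\[
\K=\sqrt{\frac ny}\big((1+\delta)aB+A_{>s}B_{\mathcal H}\big),\qquad\tau=1+\frac{a+\|A_{>s}\|_\infty}{\sqrt y},\qquad Y=\tau+\frac{\|Z_{\leq s}\|_\infty}{\sqrt n}.
\]
The set $\K$ and the number $\tau$ are independent of $Z_{\leq s}$, and $\K\subseteq2\tau\sqrt nB$.

Suppose that $\rho_1>y+\ld_{s+1}$. By \eqref{EqSplit}, there is a unit vector $v\in V$ with $\|w_s(v)\|^2>y$. Since $\|Av\|\leq a$, the unit vector $w^0=w_s(v)/\|w_s(v)\|$ satisfies
\[
Z_{\leq s}w^0\in\sqrt{n/y}\,(aB+A_{>s}B_{\mathcal H}).
\]
Hence $Z_{\leq s}w\in\K$ whenever $\|w-w^0\|\leq\theta:=\delta a/(Y\sqrt y)$. Here $\theta\leq1$, and a cap of radius $\theta$ on the unit sphere of $\R^s$ has normalized measure at least $\frac12(\theta/2)^{s-1}$, see \cite[Lemma 2.3]{Ball97}. Integrating over the sphere and using Fubini's theorem, we get
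\begin{equation}\label{EqCap}
\Pro(\rho_1>y+\ld_{s+1})\leq2\sup_{\|w\|=1}\E\Big[\Big(\frac{2Y\sqrt y}{\delta a}\Big)^{s-1}\1_{\{Z_{\leq s}w\in\K\}}\Big].
\end{equation}

Fix $w$, and let $\E'$ denote expectation given $(z_j)_{j>s}$. By the definition of $f_*$, we have $\E'\1_{\{Z_{\leq s}w\in\K\}}\leq f_*^n\vol\K$. We claim that, for $q=n+s-1$ and some $C'\geq1$ depending only on $L$,
\begin{equation}\label{EqJoint}
\E'\big[Y^q\1_{\{Z_{\leq s}w\in\K\}}\big]\leq(C'f_*)^n\tau^q\vol\K .
\end{equation}
If all $w_j^2\leq1/2$, split $\{1,\dots,s\}$ into two sets $I_1,I_2$, each carrying at least $1/4$ of $\sum_jw_j^2$. If $w_j^2>1/2$ for some $j$, put $I_1=I_2=\{1,\dots,s\}\setminus\{j\}$, and note that $\|z_j\|\leq\sqrt2(\|Z_{\leq s}w\|+\|Z_{I_1}\|_\infty)$. In both cases, on the event $\{Z_{\leq s}w\in\K\}$,
\[
Y\leq C\big(\tau+n^{-1/2}\|Z_{I_1}\|_\infty+n^{-1/2}\|Z_{I_2}\|_\infty\big).
\]
Moreover, $\sum_{j\notin I_i}w_j^2\geq1/4$ for $i=1,2$. So, given $Z_{I_i}$, the vector $Z_{\leq s}w$ has a density bounded by $(2f_*)^n$. Together with \eqref{EqMom}, $q\leq2n$ and $\tau\geq1$, this proves \eqref{EqJoint}. Since $Y^{s-1}\leq(C'\tau)^{s-1}+(C'\tau)^{-n}Y^q$, it follows that
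\begin{equation}\label{EqCond}
\E'\big[Y^{s-1}\1_{\{Z_{\leq s}w\in\K\}}\big]\leq2(C'\tau)^{s-1}f_*^n\vol\K .
\end{equation}

It remains to bound the volume. The support function of $\sqrt{y/n}\,\K$ satisfies
\[
\big((1+\delta)a\|x\|+\|A_{>s}^*x\|\big)^2\leq(1+\delta)^3a^2\Big(\|x\|^2+\frac{\|A_{>s}^*x\|^2}{\delta\mu}\Big),
\]
where we used $a^2\geq\mu$. Thus $\K$ lies in an ellipsoid, and $\vol(\sqrt nB)\leq(2\pi e)^{n/2}$ gives
\[
\vol\K\leq\Big(\frac{2\pi e(1+\delta)^3a^2}{y}\Big)^{n/2}\Delta^{1/2},\qquad\Delta=\det\Big(\mathrm{Id}+\frac{A_{>s}^*A_{>s}}{\delta\mu}\Big).
\]
By Hadamard's inequality and the independence of the $z_j$, we have $\E\Delta\leq\prod_{j>s}(1+\ld_j/(\delta\mu))$. Also $\mu_s\leq2\ld_{s+1}+\mu\leq3y$, so \eqref{EqMom} gives $(\E\tau^{2n})^{1/(2n)}\leq C$. By H\"older's inequality,
\[
\E\big[a^{n-s+1}\tau^{s-1}\Delta^{1/2}\big]\leq C^{s}\,\bar a^{n-s+1}(\E\Delta)^{1/2}.
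\]
Inserting \eqref{EqCond} and these estimates into \eqref{EqCap} proves (b).
\end{proof}

\begin{proof}[End of proof of Theorem \ref{ThmMain}]
Let $X$ be Gaussian. We show that
\begin{equation}\label{EqRhoLow}
\Pro(\rho_1\geq y/8)\geq c^n\Psi(y)\qquad\text{for }\mu\leq y\leq\ld_1 .
\end{equation}
This implies \eqref{EqLow}. Indeed, if $\eps T_d\leq y\leq\eps\ld_1/24$, then $\ld_{d+1}\leq y/\eps$ and $\mu\leq24y/\eps\leq\ld_1$. Now apply \eqref{EqRhoLow} at $24y/\eps$, and use \eqref{EqInter} and $\Psi(24y/\eps)\geq(\eps/24)^{n/2}\Psi(y)$.

Write $\sigma_i=\sigma_i(A_{>1})$ and $\sigma=\sigma_d$. Apply Lemma \ref{LemKF} with $m=1$ to the matrices in \eqref{EqTwo}, with $I=\{2,\dots,d+1\}$ and $k=d$. With probability at least $1/4$,
\[
\sigma_i^2\geq\ld_{i+1}/2\quad(i\leq d),\qquad\frac{T_d}{2n}-C\ld_{d+1}\leq\sigma_n(A_{>d})^2\leq\sigma^2\leq\|A_{>d}\|_\infty^2\leq C\mu .
\]
In particular, $c\mu\leq\sigma^2\leq C\mu$. We condition on a value of $(z_j)_{j\geq2}$ in this event. Let $\ell$ be a unit left singular vector of $A_{>1}$ belonging to $\sigma$, and put
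\[
\K=\tfrac1{13}(A_{>1}B_{\mathcal H}+\sigma B),\qquad x_0=\sigma\ell/2,\qquad x=\sqrt{y/n}\,z_1 .
\]
Since $\langle\cdot,\ell\rangle\leq2\sigma/13$ on $\K$, we have $x_0\notin3\K$.

We claim that $x\in x_0+\K$ implies $\rho_1\geq y/8$. In this case $x\notin2\K$, and $x=A_{>1}h+g$ with $h\perp u_1$, $\|h\|\leq1$ and $\|g\|\leq\sigma/13$. The vector $v=\sqrt{y/\ld_1}\,u_1-h$ satisfies $\|v\|^2\leq2$ and $Av=g$. For $v'=\PVH v$ we get $\|Av'\|\leq\sigma/13$, and $\hat\ld_d\geq\sigma^2$ then gives $\|v'\|\leq1/13$. With $t=\sqrt{\ld_1/y}\,\langle v',u_1\rangle$, it follows that
\[
tx=Av'-A_{>1}v'\in\K ,
\]
and so $|t|<1/2$. Hence $v-v'\in V$ has squared norm at most $2$ and satisfies $\ld_1\langle v-v',u_1\rangle^2\geq y/4$. This proves the claim.

By Jensen's inequality, shifting a symmetric set by a vector $b$ multiplies its standard Gaussian measure by at least $e^{-\|b\|^2/2}$. Moreover, in a basis of left singular vectors of $A_{>1}$, the set $\sqrt{n/y}\,\K$ contains the centered box with half-widths $\max(\sigma_i,\sigma)/(13\sqrt y)$, $i\leq n$. The conditional probability of $x\in x_0+\K$ is therefore at least
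\[
e^{-n\sigma^2/(8y)}c^n\prod_{i\leq n}\min\Big(1,\frac{\max(\sigma_i,\sigma)}{\sqrt y}\Big)\geq c^n\Big(\frac\mu y\Big)^{(n-d+1)/2}\prod_{j=2}^d\Big(\frac{\mu+\min(\ld_j,y)}{y}\Big)^{1/2}.
\]
The right-hand side equals $c^n\Psi(y)$, which proves \eqref{EqRhoLow}.
\end{proof}

\section{Proofs of Theorems \ref{ThmAs} and \ref{ThmMM}}

We put $y=\eps T_d$. Condition \eqref{EqReg} implies
\begin{equation}\label{EqCons}
\ld_{d+k}\sim\ld_d\ \text{ for fixed }k\in\mathbb Z,\qquad\frac{T_d}{\ld_d}\to\infty,\qquad d+\frac{T_d}{\ld_d}=O(H_d)=o(n).
\end{equation}
For the last relation, use $\log(1+x)\geq\min(x,1)\log2$. In particular, $\mu\sim\ld_d=o(y)$. The lower bounds in Theorem \ref{ThmAs} come from the following lemma, which describes how a direction gets lost.

\begin{lemma}\label{LemLost}
Suppose that Assumption \ref{AssSG} and \eqref{EqReg} hold. Fix $k\geq1$ and $\delta\in(0,1/2)$, and let $J$ consist of the $k$ largest indices $j$ with $\ld_j\geq(1+\delta)y$. Then $\Pro(\Ex>y\mid Z_J)\to1$, uniformly over all values of $Z_J$ with
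\[
\sigma_{\min}(Z_J)^2\leq(1-2\delta)n\ld_d/y .
\]
\end{lemma}

\begin{proof}
Since $y\to0$, we have $\ld_j\sim(1+\delta)y$ for $j\in J$. For large $n$, also $J\subseteq\{1,\dots,d\}$. Let $\theta$ be the smallest eigenvalue of the compression of $\hat\Sigma$ to $\ran P_{\leq d}$, and let $v$ be a corresponding unit eigenvector, chosen as a function of $Z_{\leq d}$. The condition on $Z_J$ gives $\theta\leq(1-\delta)\ld_d$ for large $n$. Put $J'=\{1,\dots,d\}\setminus J$ and decompose $v=v_J+v_{J'}$ accordingly. The following statements hold with conditional probability $1-o(1)$.

First, $\sigma_{\min}(Z_I)^2\geq(1-\delta/2)n$ for $I=\{1,\dots,d+k\}\setminus J$, by Lemma \ref{LemKF}. Hence
\[
\hat\ld_d\geq(1-\delta/2)\ld_{d+k},\qquad\|Av_{J'}\|^2\geq(1-\delta/2)\ld_d\|v_{J'}\|^2 .
\]
Second, the cosine $\kappa$ of the smallest angle between $\ran Z_J$ and $\ran Z_{J'}$ is $o(1)$. Indeed, if $\Pi$ is the projection onto $\ran Z_J$, then $\kappa\leq\|\Pi Z_{J'}\|_2/\sigma_{\min}(Z_{J'})$, and $\|\Pi Z_{J'}\|_2^2$ has conditional mean at most $kd=o(n)$. Third, $\|P_{>d}\hat\Sigma v\|=o(\ld_d)$, because given $Z_{\leq d}$ its square has mean $\theta T_d/n=o(\ld_d^2)$.

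Since $\hat\Sigma v-\theta v=P_{>d}\hat\Sigma v$, we obtain
\[
\|\PVH v\|\leq\|P_{>d}\hat\Sigma v\|/(\hat\ld_d-\theta)=o(1).
\]
Next, $\theta=\|Av\|^2\geq2(1-\kappa)\|Av_J\|\|Av_{J'}\|$, and the eigenvalue equation gives $\langle Av,Av_{J'}\rangle=\theta\|v_{J'}\|^2$. Therefore
\[
\frac\delta2\ld_d\|v_{J'}\|^2\leq\|Av_{J'}\|^2-\theta\|v_{J'}\|^2=-\langle Av_J,Av_{J'}\rangle\leq\frac{\kappa\theta}{2(1-\kappa)},
\]
so that $\|v_{J'}\|=o(1)$. The vector $\hat P_{>d}v\in V$ has norm at most one, and its component in the span of $(u_j)_{j\in J}$ has norm $1-o(1)$. Hence $\rho_1\geq(1+\delta-o(1))y$, and \eqref{EqInter} gives $\Ex>y$ for large $n$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{ThmAs}]
Fix a unit vector $w\in\R^k$, let $S_1,\dots,S_n$ be independent copies of $S_w$, and put $b^2=(1-2\delta)\ld_d/y\to0$. By Lemma \ref{LemLost},
\[
F(\eps)\geq(1-o(1))\,\Pro\Big(\sum_{i\leq n}S_i^2\leq nb^2\Big).
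\]
The last probability is at least $\Pro(S_w=0)^n$, which gives the lower bound in \eqref{EqAtom}.

Convolutions of symmetric unimodal densities are symmetric and unimodal (Wintner's theorem, see \cite{DJ}). So in the setting of \eqref{EqDens}, $f_w(x)$ increases to $\|f_w\|_{L^\infty}$ as $x\downarrow0$. For every fixed $t>0$, the last probability is at least
\[
(bf_w(tb))^n\vol\big(\sqrt nB\cap[-t,t]^n\big).
\]
Consider $n$ independent standard Gaussian variables conditioned on $[-t,t]$. Let $\gamma_t$ be the Gaussian measure of this interval, and $v_t<1$ the conditional variance. By the law of large numbers, with probability tending to one the vector lies in $\sqrt nB$ at a point where its density is at most $(\sqrt{2\pi}\gamma_t)^{-n}e^{-nv_t/2+o(n)}$. The volume above is therefore at least $(\sqrt{2\pi}\gamma_te^{v_t/2}-o(1))^n$. Let $n\to\infty$, then $t\to\infty$ and $\delta\to0$, and take the supremum over $w$.
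\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{EqAtom}]
Fix $m\geq1$ and $\theta\in(0,1)$. By Lemma \ref{LemBulk}, outside of an event of probability $2e^{-cmn}$, the inequality $\Ex>y$ implies $\rho_1>y/(8m)$. Now use \eqref{EqW} with $k=1$ and \eqref{EqNorm} with $t=m$. Outside of a further event of probability $2e^{-mn}$, we then have $\|Z_{\leq d}\|_\infty^2\leq Cmn$ and $\sigma_{\min}(Z_{\leq d})^2\leq Cm^2n\mu/y=o(n)$. For large $n$, this implies $\|Z_{\leq d}w\|^2\leq\theta^2n$ for some $w$ in a fixed net of the sphere with $(C\sqrt m/\theta)^d=e^{o(n)}$ points. By Markov's inequality,
\[
F(\eps)\leq4e^{-cmn}+e^{o(n)}\Big(e^\theta\sup_w\E e^{-S_w^2/\theta}\Big)^n .
\]
As $m$ and $\theta$ are arbitrary, it suffices to show that $\limsup_k\E\exp(-S_{w^k}^2/\theta_k)\leq p_*$ whenever $\theta_k\to0$ and the $w^k$ are finitely supported unit vectors.

We may assume that $|w_1^k|\geq|w_2^k|\geq\dots$ and, passing to a subsequence, that $w^k\to w$ coordinatewise. Choose $j_k\to\infty$ so slowly that $(w^k_j\1_{\{j\leq j_k\}})_j\to w$ in $\ell^2$. The remaining coordinates are bounded by $j_k^{-1/2}$. By Lindeberg's theorem, $S_{w^k}$ converges in law to
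\[
S=\sum_jw_j\eta_j+\sqrt{1-\|w\|^2}\,g,
\]
where $g$ is an independent standard Gaussian variable. The limit superior is thus at most $\inf_{\theta>0}\E e^{-S^2/\theta}=\Pro(S=0)$.

If $\|w\|<1$, then $S$ has no atoms. The same holds if $w$ has infinite support: by L\'evy's theorem \cite{Levy}, a convergent series of independent variables has no atoms if the product of their maximal point masses is zero. In the remaining case, $\Pro(S=0)\leq p_*$ by definition.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{EqDens}]
Fix $\delta\in(0,1/3)$. By Theorem \ref{ThmTech}(a),
\[
F(\eps)\leq\Pro(\rho_1>(1-\delta)y)+(\mu/y)^{2n/3},
\]
and the second term is negligible because $(\mu/y)^{2/3}=o((\ld_d/y)^{1/2})$. Let $s$ be the number of $j$ with $\ld_j>\delta y$. We may assume $s\geq1$. For fixed $m$ and large $n$ we have $s\leq d-2m$, so that
\[
a=\max\big(\sqrt\mu,\ \sigma_{2m+1}(A_{>d-2m})\big)
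\]
is a function of $(z_j)_{j>s}$. Since $A-A_{>d-2m}$ has rank at most $d-2m$, we have $a^2\geq\hat\ld_{d+1}$.

On the event of Lemma \ref{LemIso}, the subspace $\mathcal G\cap\ran P_{>d-2m}$ and \eqref{EqCons} show that $a\leq(1+\delta+o(1))\sqrt{\ld_d}$. By the Cauchy--Schwarz inequality and \eqref{EqMom}, the complementary event contributes at most $Ce^{-cm/4}\sqrt{\ld_d}$ to $\bar a$. Choosing $m$ large, we get $\bar a\leq(1+2\delta)\sqrt{\ld_d}$ for large $n$.

Now apply Theorem \ref{ThmTech}(b) with $(1-2\delta)y$ in place of $y$. We have $y\leq C\min(\ld_j,T_d)$ for $j\leq s$, and $\ld_j\leq C\min(\ld_j,T_d)$ for $j>s$. Since $\log(1+Cx)\leq C\log(1+x)$ for $C\geq1$,
\[
C^s\Big(\frac y{\ld_d}\Big)^{s/2}\prod_{j>s}\Big(1+\frac{\ld_j}{\delta\mu}\Big)^{1/2}\leq e^{CH_d}=e^{o(n)}.
\]
Consequently,
\[
\Pro(\rho_1>(1-\delta)y)\leq e^{o(n)}\Big(\frac{(1+2\delta)^5}{1-2\delta}\,2\pi ef_*^2\,\frac{\ld_d}{y}\Big)^{n/2}.
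\]
Letting $\delta\to0$ completes the proof.
\end{proof}

For arbitrary estimators we use a change of measure.

\begin{lemma}\label{LemMM}
Let $\tilde P$ be an estimator, $t>0$, $\delta\in(0,1/2]$ and $\gamma\in[0,1]$, and put $b=t/\ld_{d+1}$. Then there is an $h\in\mathcal H$ with $\|h\|^2=t$ such that
\[
\Pro_h\big(R_h(\tilde P)\geq T_d+(1-\delta^2)t\big)\geq\Big(\frac\delta3\Big)^{d+1}\Big(\frac{e^{\gamma b/(1+b)}}{1+b}\Big)^{n/2}\Pro_0\big(\sigma_{\min}(Z_{\leq d+1})^2\geq\gamma n\big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal N$ be a $\delta\sqrt t$-net of the sphere of radius $\sqrt t$ in $\ran P_{\leq d+1}$, with at most $(3/\delta)^{d+1}$ points. The kernel of $\tilde P$ meets this sphere. So for every sample there is an $h\in\mathcal N$ with $\|\tilde Ph\|^2\leq\delta^2t$, and then
\[
R_h(\tilde P)=R_0(\tilde P)+\|h-\tilde Ph\|^2\geq T_d+(1-\delta^2)t .
\]
The sum over $h\in\mathcal N$ of the probabilities in the lemma is therefore at least $\E_0\min_{h\in\mathcal N}d\Pro_h/d\Pro_0$. With $b_h=\|\Sigma^{-1/2}h\|^2\leq b$ and the unit vector $w\in\R^{d+1}$ of coordinates of $\Sigma^{-1/2}h/\sqrt{b_h}$, we have
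\[
\frac{d\Pro_h}{d\Pro_0}=(1+b_h)^{-n/2}\exp\Big(\frac{b_h\|Z_{\leq d+1}w\|^2}{2(1+b_h)}\Big).
\]
It remains to note that $x\mapsto e^{\gamma x/(1+x)}/(1+x)$ is decreasing on $[0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMM}]
The eigenvalues $\ld_j'$ of $\Sigma+h\otimes h$ satisfy $\ld_j\leq\ld_j'\leq\ld_{j-1}$ for $j\geq2$. Hence $T_d\leq T_d'\leq T_{d-1}\sim T_d$, and, uniformly in $h$, we have $\ld'_{d+k}\sim\ld_d$ for fixed $k$ and $H_d'=O(H_d)$. The proof of the upper bound in \eqref{EqDens} uses the eigenvalues only through \eqref{EqCons}. It therefore applies along any sequence $h=h_n$, which gives the upper bound for $\tilde P=\PVH$.

For the lower bound, apply Lemma \ref{LemMM} with $t=(1+\delta)\eps T_d$ and $\gamma=1-\delta$. Since $(1-\delta^2)(1+\delta)>1$, we have $T_d+(1-\delta^2)t>(1+\eps)T_{d-1}$ for large $n$. Moreover, $b\to\infty$, $(\delta/3)^{d+1}=e^{-o(n)}$, and the last probability in Lemma \ref{LemMM} tends to one by Lemma \ref{LemKF}. Letting $\delta\to0$ completes the proof.
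\end{proof}

\section{Proofs of the corollaries}

In this section, constants may also depend on $\alpha$, $\beta$ and $K$.

\begin{proof}[Proof of Corollary \ref{CorPD}]
Let $c_1\leq1$ be the constant of Theorem \ref{ThmMain} for $\eps=1$. If $c_1n<1$, the first claim follows from $R(\PVH)\leq\tr(\Sigma)$ by enlarging $C_1$. Otherwise, $d'=\min(d,\lfloor c_1n\rfloor)$ satisfies $d'\geq c_1d/2$ and $R(\PVH)\leq R(\hat P_{\leq d'})$. After adjusting $C_1$, it thus suffices to treat $d\leq c_1n$. In this case $T_d\leq Cd^{1-\alpha}$ and $\mu\leq Cd^{-\alpha}$, and $d!\geq(d/e)^d$ gives
\[
\Psi(y)^2\leq y^{-n}\mu^{n-d+1}\prod_{j=2}^d(\mu+\ld_j)\leq(Cd^{-\alpha}/y)^n .
\]
The first claim follows from \eqref{EqUp} with $y=C_1xd^{1-\alpha}/2$ and $C_1$ large.

For the converse, apply Lemma \ref{LemMM} to the eigenvalues $K(j+1)^{-\alpha}$, $j\geq1$, with $t=2xd^{1-\alpha}\leq K/2$, $\delta=1/2$ and $\gamma=0$. By interlacing, the $j$-th eigenvalue of the perturbed operator is at most $Kj^{-\alpha}$ for $j\geq2$, and the first is at most $K2^{-\alpha}+t\leq K$. Since $b\leq Cxd$ and $d\leq n$, the claim follows.
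\end{proof}

\begin{proof}[Proof of Corollary \ref{CorNED}]
Let $y=\eps T_d$. Comparison with an integral shows that $T_d/\ld_{d+1}$ is of order $d^{1-\beta}$, see \cite[Section 5]{MW}. Hence $\mu$ is of order $\ld_{d+1}$, $y/\mu$ is of order $d^{1-\beta}$, and $T_d\leq\ld_1/24$ for $d\geq C_1$.

Each factor $1+\min(\ld_j,y)/\mu$ lies between $1$ and $Cd^{1-\beta}$, and it is at least $cd^{1-\beta}$ if $\ld_j\geq y$. Since $d^\beta-j^\beta\geq\beta d^{\beta-1}(d-j)$, the latter holds for all but $Cd^{1-\beta}\log(2d)$ indices $j\leq d$. As $d^{1-\beta}\log^2(2d)\leq Cd$, we obtain $\Psi(y)=d^{-(1-\beta)(n-d)/2}e^{O(n)}$. Now apply Theorem \ref{ThmMain}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorSel}]
By \eqref{EqDens}, a fixed subsample fails to be good with probability $((\sqrt e+o(1))n/N_*)^n$. There are at most $(eN/n)^n$ subsamples, and $e^{3/2}<5$. This proves the first claim.

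Let $N\geq N_*$, so that $n/N\to0$. Let $J=\{j\}$ be as in Lemma \ref{LemLost} with $k=1$ and $\delta=1/5$. Select the $n$ observations whose $j$-th coefficients are smallest in absolute value. The quantile function of $|\eta_j|$ is asymptotic to $u\mapsto\sqrt{\pi/2}\,u$ at zero. Representing uniform order statistics by sums of exponential variables, we see that the mean square of the selected coefficients is
\[
\Big(\frac\pi6+o_{\Pro}(1)\Big)\frac{n^2}{N^2}\leq\Big(\frac\pi6+o_{\Pro}(1)\Big)\frac{\ld_d}{\eps T_d}.
\]
The other coefficients of the selected observations are still independent standard Gaussian variables, independent of the $j$-th ones. Since $\pi/6<3/5$, Lemma \ref{LemLost} shows that this subsample is not good with probability tending to one.
\end{proof}

\end{document}
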